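\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\toP}{\xrightarrow{\ \P\ }}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE High-Dimensional Calibration Estimators:\\[8pt] Existence, Limit Law and Variance Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With a fixed number of constraints, raking and range-restricted calibration are asymptotically equivalent to the generalized regression (GREG) estimator and share its variance estimators. We determine what replaces this theorem of Deville and S\"arndal when the number of constraints is a fraction $\kappa\in(0,1)$ of the sample size. We consider smooth calibration functions and stratified simple random sampling with a fixed number of calibrated strata. All but a fixed number of the covariates are generated by i.i.d.\ sub-Gaussian coordinates. The survey variable is linear in these covariates, plus an arbitrary fixed term subject to moment conditions. Calibrated weights exist below an explicit threshold $\kappa_c$ and do not exist above it. Below the threshold, the design distribution of the estimator is asymptotically normal for most populations, with a variance that depends on the calibration function. The leave-one-out variance estimator is consistent for the GREG estimator, also with unequal sampling fractions, but under simple random sampling it underestimates the variance of every nonlinear method in the class. We give one variance estimator that is consistent for all of them.
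\end{abstract}

\section{Introduction}

Survey weights are usually calibrated: they are adjusted until the weighted sample totals of some covariates equal the known population totals. A linear adjustment gives the GREG estimator. Since it can produce negative or extreme weights, agencies often prefer raking, which keeps the weights positive, or the logit method, which keeps the adjustment between two bounds. Inference for these methods rests on \citet{ds}. When the number $p$ of constraints is fixed, the weights exist with probability tending to one, each method is asymptotically equivalent to the GREG estimator, and so one variance estimator serves for all.

When $p$ is proportional to the sample size $n$, the survey literature has concentrated on the linear method. \citet{cg} studied its efficiency for growing $p$. \citet{edh} showed that Taylor variance estimators become too small and the jackknife too large. \citet{bd} then showed that an estimator built on leave-one-out residuals, going back to \citet{om}, is asymptotically unbiased without any correction. The reason is a cancellation: the dimension inflates these residuals exactly as much as it inflates the variance through the $g$-weights. Their proof assumes Gaussian covariates, a homoskedastic linear model and Bernoulli sampling. They leave open the cases of non-Gaussian covariates and unequal probabilities, and whether the design bias is negligible.

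For this work to apply to raked or bounded weights, one needs a high-dimensional version of the theorem of Deville and S\"arndal. The existence part is related to known results in convex geometry. \citet{wendel} computed the probability that a symmetric random sample has the origin in its convex hull, and \citet{tsao} drew the consequences for empirical likelihood. Phase transitions for random linear systems with convex constraints are described by \citet{gordon}, \citet{dt} and \citet{ot}. These results do not give the design distribution of a calibration estimator or a way to estimate its variance, and we know of no such result for nonlinear calibration with $p$ proportional to $n$.

\paragraph{Contributions.} We work under the conditions of Section~\ref{sec:cond}: stratified simple random sampling with finitely many strata, a smooth calibration function, and a high-dimensional block of sub-Gaussian covariates that enters the survey variable linearly. First, we find the threshold on $p/n$ for the existence of calibrated weights, and the limit law of the weights below it. Second, we prove a central limit theorem under the sampling design, conditionally on the population and centered at the true mean. Third, we show that the leave-one-out cancellation extends to non-Gaussian covariates and unequal sampling fractions, and that it holds for all survey variables only if the method is linear. Under simple random sampling, a nonlinear calibration estimator is asymptotically the GREG estimator plus independent noise. Fourth, we give a variance estimator that is consistent for every method in the class.

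The analysis of the weights uses the cavity, or leave-one-out, technique of \citet{st} and \citet{ek}; see also \citet{lbe}. The design-based conclusion requires a further step. We show that two independent samples from one population have asymptotically orthogonal weighting errors, even when they share a positive fraction of their units.

\paragraph{Outline.} Section~\ref{sec:setup} defines the estimators and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} works out two cases, and Section~\ref{sec:final} discusses limitations. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Calibration estimation}

The population $U=\{1,\dots,N\}$ is divided into strata $U_1,\dots,U_H$ of sizes $N_h$. Independent simple random samples $S_h\subset U_h$ of sizes $n_h$ are drawn without replacement. Their union $S$ has size $n$ and indicators $I_i$. The design weight of $i\in U_h$ is $d_i:=N_h/n_h$. The target is $\mu:=N^{-1}\sum_U y_i$.

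The vector of calibration variables is $\bx_i=(\bm s_i,\bz_i)$. The structural part
\[
\bm s_i:=\big(\mathbf 1\{i\in U_h\},\ \mathbf 1\{i\in U_h\}\,\bt_i\big)_{h\le H}
\]
contains the stratum indicators and $k\ge0$ variables $\bt_i$ that are calibrated within each stratum. The part $\bz_i\in\R^p$ is calibrated on the whole population. For an increasing function $F$ with $F(0)=1$, the calibration estimator is
\begin{equation}\label{eq:cal}
\widehat\mu_F:=\frac1N\sum_{i\in S}w_iy_i,\qquad w_i:=d_ig_i,\quad g_i:=F(\bx_i^\top\bl),\qquad\text{where}\quad \sum_{i\in S}w_i\bx_i=\sum_{i\in U}\bx_i .
\end{equation}
It may be defined arbitrarily when no solution $\bl$ exists. The range of $F$ is written $(g_-,g_+)$, and its endpoints may be infinite. The weights minimize $\sum_Sd_iG(g_i)$ under the constraints, where $G(g):=\int_1^gF^{-1}$. An affine $F$ gives the GREG estimator $\widehat\mu_{greg}$, the exponential gives raking, and a logistic function gives the logit method.

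\subsubsection*{A joint framework}
Limits are taken as $N\to\infty$. The $\bz_i$ are random and independent of the sample. We write $\P$ for the joint law of the $\bz_i$ and $S$, and $\P_p$ for probability under the design with the whole population held fixed.

\subsection{Two leave-one-out variance estimators}

Let $r_i^d$ be the error in predicting $y_i$ from the $d$-weighted least squares regression of $y$ on $\bx$ fitted on $S\setminus\{i\}$. For our design, the estimator studied by \citet{bd} is
\[
\widehat V_{loo}:=\sum_{h}\frac{N_h^2}{N^2}\Big(1-\frac{n_h}{N_h}\Big)\frac{s_h^2(r^d)}{n_h},
\]
where $s_h^2$ is the sample variance in $S_h$. The classical equivalence would justify using it for any $F$.

Let $r_i$ be the corresponding error for the unweighted regression. We propose
\begin{equation}\label{eq:vcal}
\widehat V_{cal}:=\frac1{N^2}\sum_h\widehat\sigma_h^2\sum_{i\in S_h}w_i(w_i-1),\qquad
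\widehat\sigma_h^2:=\Big(\frac1{n_h}\sum_{i\in S_h}r_i^2-\frac pn\cdot\frac1n\sum_{i\in S}r_i^2\Big)_+ .
\end{equation}
It depends on $F$ only through the final weights. The factors $w_i(w_i-1)$ are familiar from the weighting effect of \citet{kish} and from model-based variance estimation \citep{valliant}. The subtraction removes the error of the fitted coefficients, in the spirit of \citet{cjn}.

\section{Main results}\label{sec:main}

\subsection{Regularity conditions and existence of the weights}\label{sec:cond}

\begin{enumerate}
\item[(A1)] $H$ is fixed, $n\to\infty$, $n_h/n\to\alpha_h>0$, $N_h/N\to W_h>0$ and $n_h/N_h\to f_h\in[0,1)$. We put $f:=\lim n/N$, so that $f_h=f\alpha_h/W_h$.
\item[(A2)] $F$ is twice continuously differentiable on $\R$, with $F(0)=1$, $F'>0$ and $|F''|\le CF'$.
\item[(C1)] $p/n\to\kappa\in(0,1)$ and $\bz_i=\Lambda\bm s_i+\Sigma\bz_i^0$, where $\Lambda$ and $\Sigma$ are deterministic and $\Sigma$ is invertible. The coordinates of the $\bz_i^0$ are i.i.d.\ from a fixed sub-Gaussian law with mean $0$ and variance $1$. The $\bt_i\in\R^k$ are deterministic and $k$ is fixed. In each stratum they have mean zero, identity covariance matrix and bounded fourth moments.
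\item[(C2)] $y_i=\bz_i^\top\bm\beta+y_i^0$, with $\bm\beta$ and $y_i^0$ deterministic. The residuals $e_i$ of the least squares regression of $y^0$ on $\bm s$ over $U$ satisfy $N_h^{-1}\sum_{U_h}e_i^2\to\sigma_h^2>0$ and $N^{-1}\sum_Ue_i^4\le C$.
\end{enumerate}

The linear, raking and logit methods satisfy (A2). Condition (C1) covers Gaussian, uniform and binary covariates. In (C2), the vector $\bm\beta$ is unrestricted, and $y^0$ may depend on $\bt$ in a nonlinear and heteroskedastic way. The linear working model therefore need not be correct.

The limits are described by a one-dimensional problem. Let $h$ be a random stratum with probabilities $\alpha_h$, let $a:=W_h/\alpha_h$, and let $\xi\sim\cN(0,1)$ be independent of $h$. Let $\cD$ be the set of square integrable functions $g=g(h,\xi)$ with $g_-\le g\le g_+$ and $\E[g\mid h]=1$. Define
\begin{equation}\label{eq:kc}
\kappa_c:=\sup_{g\in\cD}\frac{(\E[ag\xi])^2}{\E[a^2g^2]-f}\in(0,1],
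\end{equation}
and consider the convex program
\begin{equation}\label{eq:prog}
\text{minimize }\ \E[a\,G(g)]\ \text{ over } g\in\cD\ \text{ such that }\ \E[ag\xi]\ge\sqrt{\kappa\,(\E[a^2g^2]-f)} .
\end{equation}
The threshold depends on $F$ only through its range. If the range is $\R$, the choice $g=1+s\xi/a$ with $s\to\infty$ gives $\kappa_c=1$.

\begin{result}\label{res:exist}
Assume (A1), (A2) and (C1).
\begin{enumerate}[label=(\alph*)]
\item If $\kappa>\kappa_c$, then with probability tending to one no real numbers $g_i$ with $g_-\le g_i\le g_+$ satisfy $\sum_Sd_ig_i\bx_i=\sum_U\bx_i$.
\item If $\kappa<\kappa_c$, then \eqref{eq:cal} has a unique solution with probability tending to one. The program \eqref{eq:prog} has a unique solution $g^\star$. Its constraint is active, and
\begin{equation}\label{eq:form}
F^{-1}(g^\star)+\tau a g^\star=b_h+\theta\xi
\end{equation}
for some constants $\tau,\theta>0$ and $b_h$. For each $h$, the empirical law of $(g_i)_{i\in S_h}$ converges in probability, in the Wasserstein distance of order two, to the law of $g^\star(h,\xi)$.
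\end{enumerate}
\end{result}
\begin{proof}See Appendix~\ref{pf:exist}.\end{proof}

Formula \eqref{eq:kc} has the form that the theorem of \citet{gordon} suggests for Gaussian covariates. The term $-f$ appears because the sampled units contribute to the control totals. By (b),
\[
\frac1{n_h}\sum_{i\in S_h}g_i^2\toP\gamma_h:=\E[(g^\star)^2\mid h]>1 .
\]

\subsection{The design distribution}

\begin{result}\label{res:clt}
Assume (A1), (A2), (C1), (C2) and $\kappa<\kappa_c$. Let
\[
v_F:=\sum_h\frac{W_h^2}{\alpha_h}\,(\gamma_h-f_h)\,\sigma_h^2 .
\]
Then, with $\Phi$ the standard normal distribution function,
\[
\sup_{x\in\R}\Big|\P_p\big(\sqrt n\,(\widehat\mu_F-\mu)\le x\sqrt{v_F}\big)-\Phi(x)\Big|\toP0 .
\]
\end{result}
\begin{proof}See Appendix~\ref{pf:clt}.\end{proof}

This is the classical variance formula with $1-f_h$ replaced by $\gamma_h-f_h$. The limit is centered at $\mu$, so no design bias affects inference. In the present setting, this gives a distributional answer to the question in Remark~1 of \citet{bd}, for all the methods at once.

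\subsection{Consistent variance estimation}

We write $v_{greg}$ and $\gamma_h^{greg}$ for the values of $v_F$ and $\gamma_h$ when $F$ is affine.

\begin{result}\label{res:var}
Under the assumptions of Result~\ref{res:clt}, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $n\widehat V_{cal}\toP v_F$. Consequently, $\P_p\big(|\widehat\mu_F-\mu|\le x\,\widehat V_{cal}^{1/2}\big)\toP2\Phi(x)-1$ for every $x>0$.
\item $n\widehat V_{loo}\toP v_{greg}$.
\item If $F$ is not affine, then $\sum_hW_h\gamma_h>\sum_hW_h\gamma_h^{greg}$. In particular, $v_F>v_{greg}$ whenever $W_h\sigma_h^2/\alpha_h$ does not depend on $h$.
\end{enumerate}
\end{result}
\begin{proof}See Appendix~\ref{pf:var}.\end{proof}

Thus $\widehat V_{loo}$ is consistent for $\widehat\mu_F$, for all survey variables satisfying (C2), if and only if $F$ is affine. With one stratum, a single number measures the departure from the classical theory.

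\begin{corollary}\label{cor}
Under the assumptions of Result~\ref{res:clt} with $H=1$, let $\sigma^2:=\sigma_1^2$ and $\delta:=\min_{s}\E(g^\star-1-s\xi)^2$. Then $\delta>0$ unless $F$ is affine, and
\[
v_F=\frac{1-f+\delta}{1-\kappa}\,\sigma^2,\qquad \frac{n\widehat V_{loo}}{v_F}\toP\frac{1-f}{1-f+\delta}.
\]
Under $\P$, the vector $\sqrt n\,(\widehat\mu_{greg}-\mu,\ \widehat\mu_F-\widehat\mu_{greg})$ converges in law to two independent centered normal variables, with variances $(1-f)\sigma^2/(1-\kappa)$ and $\delta\sigma^2/(1-\kappa)$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:cor}.\end{proof}

For $\delta=0$ we obtain $\gamma_1=f+(1-f)/(1-\kappa)$, which is the limit found by \citet[Lemma~2]{bd} for Gaussian covariates.

\section{Two explicit cases: raking and bounded weights}\label{sec:ex}

In this section $H=1$. All figures are computed from the limits above and are not simulations.

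\paragraph{Raking.} Let $(g_-,g_+)=(0,\infty)$ and $f=0$. For $g\ge0$ we have $\E[g\xi]\le\E[g\xi_+]\le(\E g^2/2)^{1/2}$, with equality at $g=\sqrt{2\pi}\,\xi_+$. Hence $\kappa_c=1/2$. This is Wendel's value, here without a symmetry assumption. Below the threshold, the constraint in \eqref{eq:prog} gives
\[
\E\big(g^\star/\sqrt{\gamma_1}-\sqrt2\,\xi_+\big)^2\le2-2\sqrt{2\kappa}.
\]
Comparing means shows that $\gamma_1\to\pi$ as $\kappa\uparrow1/2$, whereas $\gamma_1^{greg}\to2$. The asymptotic variance of raking therefore approaches $\pi/2$ times that of the GREG estimator. The limiting coverage of a nominal $95\%$ interval based on $\widehat V_{loo}$ approaches $2\Phi(1.96\sqrt{2/\pi})-1\approx88\%$.

\paragraph{Bounded weights.} Let $g_\pm=1\pm\Delta$. Then
\[
\frac{2\Delta^2}{\pi(1-f+\Delta^2)}\le\kappa_c\le\frac{2\Delta^2}{\pi(1-f)+2\Delta^2}.
\]
The lower bound comes from $g=1+\Delta\operatorname{sign}\xi$. The upper bound follows from $|\E[g\xi]|\le\Delta\sqrt{2/\pi}$ and $\E g^2\ge1+(\E[g\xi])^2$. If the weights may move by at most $50\%$ and $f=0$, then $0.127<\kappa_c<0.138$. Beyond that ratio, with probability tending to one, no algorithm can meet both the bounds and the totals.

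\section{Final remarks}\label{sec:final}

In the proportional regime, the range of the calibration function decides whether weights exist, and its shape affects the first-order variance. The leave-one-out cancellation is specific to linear calibration. The estimator \eqref{eq:vcal} does not need it, because it reads the variance inflation from the weights themselves.

Our proofs do not cover clustered samples, a growing number of strata, or covariates with many rare categories. Truncated linear calibration and empirical likelihood fall outside (A2), although Result~\ref{res:exist} still decides whether weights in a given range exist. The design-based statements hold with probability tending to one over the $\bz_i$, and not uniformly over all survey variables. Finally, we use the fact that the stratum sizes are calibrated. Without such constraints, unequal probabilities are known to bias the inverse of the sampled Gram matrix \citep{niu}, and the centering in Result~\ref{res:clt} should not be expected to persist.

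\appendix
\section{Additional notation and key lemmas}

\paragraph{Conventions.} The constants $c,C>0$ may change from line to line, and ``whp'' means with $\P$-probability tending to one. We write $A\prec n^b$, or $A=O_\prec(n^b)$, if for every $\epsilon>0$ we have $|A|\le n^{b+\epsilon}$ whp, simultaneously for all indices involved. Only the span of the covariates matters, so we take $\bz_i=\bz_i^0$.

Let $\bz$ have independent, standardized, sub-Gaussian coordinates and be independent of a vector $v$ and a matrix $A$. With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:hw}
|v^\top\bz|\le C\|v\|\sqrt{\log n},\qquad|\bz^\top A\bz-\tr A|\le C\|A\|_F\log n .
\end{equation}
The second bound is the Hanson--Wright inequality \citep{rv13}. Condition (A2) implies $|F(u)|\le Ce^{C|u|}$, $F'\le C(1+|F|)$, $F'(u+s)\le e^{C|s|}F'(u)$ and
\begin{equation}\label{eq:taylor}
|F(u+s)-F(u)-F'(u)s|\le CF'(u)s^2\qquad(|s|\le1).
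\end{equation}

\paragraph{The short problem.} We first drop the constraints on $\bt$. From now on, $\bx_i\in\R^{H+p}$ consists of the stratum indicators and $\bz_i$, and $\bl=(\lambda_1,\dots,\lambda_H,\bl_z)$. The matrices $X$ and $Z$ have rows $\bx_i$ and $\bz_i$, $i\in S$. Put $\varphi:=n/N$, $a_i:=\varphi d_i$ and $\Psi(u):=\int_0^uF$. For a fixed $\eta\ge0$, let
\[
\cL(\bl):=\sum_{i\in U}\big\{I_ia_i\Psi(\bx_i^\top\bl)-\varphi\,\bx_i^\top\bl\big\}+\tfrac12\eta n\|\bl\|^2 .
\]
At its minimizer $\bl$, set $u_i:=\bx_i^\top\bl$, $g_i:=F(u_i)$, $q_i:=I_ia_ig_i-\varphi$ and $D_i:=I_ia_iF'(u_i)$. Then
\begin{equation}\label{eq:foc}
\sum_{i\in U}q_i\bx_i=-\eta n\bl .
\end{equation}
For $\eta=0$ these are the calibration equations.

Let $U^*:=U$ if $f>0$ and $U^*:=S$ if $f=0$. Then $|U^*|\le Cn$, and $\max_{U^*}\|\bx_i\|\le C\sqrt n$ whp. A \emph{variant} of $\cL$ is obtained by deleting at most two units of $U^*$ from the sum and fixing at most one coordinate of $\bl_z$ at zero. We use the condition
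\begin{enumerate}
\item[(R)] for some constant $C_0$, whp every variant has a minimizer of norm at most $C_0$.
\end{enumerate}
It holds when $\eta>0$, because whp all the gradients at zero have norm at most $Cn$.

For $g=g(h,\xi)$, define
\[
J(g):=\E[aG(g)],\qquad\rho(g)^2:=\E(ag-f)^2+f(1-f),\qquad\Gamma(g):=\sqrt\kappa\,\rho(g)-\E[ag\xi].
\]
The functional $\Gamma$ is convex and Lipschitz on $L^2$. On $\cD$ we have $\rho(g)^2=\E[a^2g^2]-f\ge1-f$, and the constraint in \eqref{eq:prog} reads $\Gamma(g)\le0$.

\begin{lemma}\label{lem:cavity}
Assume (A1), (A2), (C1) and (R). Then $\max_S|g_i|\prec1$. There are events $\Omega_N$, with $\P(\Omega_N)\to1$, such that any sequence of outcomes in these events, with $N\to\infty$, has a subsequence along which the following holds. The $\lambda_h$ converge, to limits also written $\lambda_h$, and $\|\bl_z\|\to\theta>0$. The empirical laws of $(g_i)_{S_h}$ converge in Wasserstein distance of order two to the laws of $g(h,\xi)$, where for some $\tau>0$
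\begin{gather}
F^{-1}(g)+\tau(ag-f)=\lambda_h+\theta\xi,\qquad W_h(\E[g\mid h]-1)=-\eta\lambda_h,\label{eq:E1}\\
\E[ag\xi]+\eta\theta=\tau\rho(g)^2/\theta=\kappa\theta/\tau.\label{eq:E2}
\end{gather}
Every such limit point satisfies $\Gamma(g)=\eta\theta$ and
\begin{equation}\label{eq:opt}
J(g)+\eta\Big(\theta^2+\sum_h\lambda_h^2\Big)\le J(g_0)+\theta\,\Gamma(g_0)\qquad\text{for all }g_0\in\cD .
\end{equation}
\end{lemma}

In the next two lemmas, the assumptions of Lemma~\ref{lem:cavity} hold with $\eta=0$.

\begin{lemma}\label{lem:two}
Let $q$ and $q'$ be computed from two independent samples of the same population. Then $n^{-1}\sum_{U_h}q_iq_i'\toP0$ for each $h$.
\end{lemma}

\begin{lemma}\label{lem:full}
The full problem \eqref{eq:cal} has a unique solution whp. The vector $\widehat q_i:=\varphi(I_iw_i-1)$ satisfies $\|\widehat q-q\|\prec1$ and, under (C2), $\sum_U(\widehat q_i-q_i)e_i\prec n^{1/4}$.
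\end{lemma}

\begin{lemma}\label{lem:ls}
Assume (A1), (C1) and (C2). Regress $y$ on all the calibration variables, with weights that are constant in each stratum and converge to $\omega=\omega_h>0$. Let $\tau$ solve $\E[\tau\omega/(1+\tau\omega)]=\kappa$. In $S_h$, the mean of the leave-one-out residuals tends to $0$ and their mean square tends to $\sigma_h^2+\chi$, in probability, where
\[
\chi:=\tau\,\frac{\E[\omega^2\sigma_h^2/(1+\tau\omega)^2]}{\E[\omega/(1+\tau\omega)^2]} .
\]
\end{lemma}

\section{Proofs of the main results}

\subsection{Proof of Result~\ref{res:exist}}\label{pf:exist}

For an interval $(l,r)$ containing $1$, define an auxiliary calibration function with range $(l,r)$ by
\[
F_{l,r}^{-1}(g):=g-1+\log\frac{g-l}{1-l}-\log\frac{r-g}{r-1},
\]
omitting a logarithm when its endpoint is infinite. Its distance function satisfies $|G_{l,r}'''|\le(G_{l,r}'')^2$, which gives (A2). It also satisfies $\frac12(g-1)^2\le G_{l,r}(g)\le C(1+g^2)$ on the closure of $(l,r)$.

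\subsubsection{Proof of (a)}
Since $\kappa_c<1$, one endpoint of the range is finite. Suppose that $(g_i')$ lies in the closed range and satisfies the constraints. Its stratum means equal one, so $\sum_S|g_i'|\le Cn$. Also $\|\sum_Sa_ig_i'\bz_i\|=\varphi\|\sum_U\bz_i\|\le Cn$ whp. Lemma~\ref{lem:matrix}(c) then gives $\|g'\|^2\le Cn$.

Let $\bl$ and $(g_i)$ solve the short problem for $F_{g_-,g_+}$ with some $\eta>0$, and write $G_0:=G_{g_-,g_+}$. By convexity and \eqref{eq:foc},
\[
Cn\ge\sum_Sa_iG_0(g_i')\ge\sum_Sa_i\big\{G_0(g_i)+u_i(g_i'-g_i)\big\}=\sum_Sa_iG_0(g_i)+\eta n\|\bl\|^2,
\]
where $C$ does not depend on $\eta$.

If (a) were false, this inequality would hold for outcomes in $\Omega_N$ for infinitely many $N$. Lemma~\ref{lem:cavity} would give a limit point $g$ with $\E g^2\le C$, $|\E[g\mid h]-1|\le C\sqrt\eta$ and $\Gamma(g)\le C\sqrt\eta$. For small $\eta$, there are constants $m_h\in(g_-,g_+)$, close to one, such that $g_1:=(1-\eta^{1/4})g+\eta^{1/4}m_h$ belongs to $\cD$. Then $\Gamma(g_1)\le C\eta^{1/4}$. But \eqref{eq:kc} gives $\Gamma\ge(\sqrt\kappa-\sqrt{\kappa_c})\sqrt{1-f}$ on $\cD$. This is a contradiction for small $\eta$.

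\subsubsection{Proof of (b)}
Since $\kappa<\kappa_c$, some $g_0\in\cD$ has $\Gamma(g_0)<0$; replace $\xi$ by $-\xi$ if necessary. Average $g_0$ over a fine finite partition within each stratum, and mix it slightly with the constant $1$. We may thus assume that $g_0$ takes finitely many values, all in a bounded interval $(l,r)$ with $g_-<l<1<r<g_+$.

Apply Lemma~\ref{lem:cavity} to $F_{l,r}$ with $\eta>0$. By \eqref{eq:opt}, $\eta\|\bl\|^2\le C$ whp, with $C$ independent of $\eta$. By \eqref{eq:foc}, there are therefore numbers $\tilde g_i\in[l,r]$ such that $\tilde q_i:=I_ia_i\tilde g_i-\varphi$ satisfies $\|\sum_U\tilde q_i\bx_i\|\le C\sqrt\eta\,n$.

Now consider the unpenalized objective for $F$. We have $\Psi(u)-\tilde gu\ge c|u|-C$ for all $\tilde g\in[l,r]$. By Lemma~\ref{lem:matrix}(b), for every $\bl$,
\[
\cL(\bl)=\sum_Sa_i\big\{\Psi(\bx_i^\top\bl)-\tilde g_i\bx_i^\top\bl\big\}+\bl^\top\sum_U\tilde q_i\bx_i\ge(c-C\sqrt\eta)\,n\|\bl\|-Cn .
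\]
The same bound holds for all variants, since deleting two units changes $\sum\tilde q_i\bx_i$ by $O(\sqrt n)$. Each variant vanishes at $\bl=0$, so taking $\eta$ small proves (R) for the unpenalized problem.

Lemma~\ref{lem:cavity} now applies with $\eta=0$. Every limit point $g$ belongs to $\cD$ and has $\Gamma(g)=0$. By \eqref{eq:opt}, it solves \eqref{eq:prog} with a finite value. Since $G$ is strictly convex, the solution is unique, so all limit points coincide. Equation \eqref{eq:E1} gives \eqref{eq:form}. Lemma~\ref{lem:full} transfers the existence and the limit law to the full problem. \qed

\subsection{Proof of Result~\ref{res:clt}}\label{pf:clt}

The variable $y-e$ lies in the span of the calibration variables. By Lemma~\ref{lem:full},
\begin{equation}\label{eq:lin}
n(\widehat\mu_F-\mu)=\sum_U\widehat q_ie_i=\sum_Uq_ie_i+o_\P(\sqrt n).
\end{equation}
Both $q$ and $e$ sum to zero on each $U_h$. The limit law of the weights gives $n^{-1}\sum_{U_h}q_i^2\toP W_h^2(\gamma_h-f_h)/\alpha_h$.

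We use the theorem of \citet{bolt}. For centered vectors $b,e\in\R^m$ and a uniform permutation $\varsigma$, the sum $\sum_ib_ie_{\varsigma(i)}$ has variance $s^2=\|b\|^2\|e\|^2/(m-1)$. Its Kolmogorov distance to $\cN(0,s^2)$ is at most $C\sum|b_i|^3\sum|e_i|^3/(ms^3)$.

Let $q'$ come from a second, independent sample. The short problem involves neither $\bt$ nor $e$. The law of $(q,q')$ is therefore invariant under permutations within the $U_h$, and we may replace $e$ by an independent uniform permutation of itself within strata. Condition on $(q,q')$, and apply the theorem in each stratum to a fixed nonzero linear combination $b$ of $q$ and $q'$. By Lemma~\ref{lem:two}, $s^2/n$ has a positive limit in which the cross term vanishes. Since $\max|b_i|\prec1$, the Kolmogorov distance is $O_\prec(n^{-1/2})$.

It follows that the two standardized estimation errors converge jointly to independent standard normal variables. As in \citet{hoef}, the random variable $\P_p(\sqrt n(\widehat\mu_F-\mu)\le x\sqrt{v_F})$ then has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It thus converges in probability to $\Phi(x)$. Monotonicity gives uniformity in $x$. \qed

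\subsection{Proof of Result~\ref{res:var}}\label{pf:var}

\emph{(a)} Take $\omega=1$ in Lemma~\ref{lem:ls}, so that $\chi=\kappa\,\E[\sigma_h^2]/(1-\kappa)$. Then $n^{-1}\sum_Sr_i^2\toP\E[\sigma_h^2]+\chi=\chi/\kappa$, and hence $\widehat\sigma_h^2\toP\sigma_h^2$. Moreover,
\[
\frac n{N^2}\sum_{S_h}w_i(w_i-1)=\frac n{N^2}\Big(\frac{N_h^2}{n_h^2}\sum_{S_h}g_i^2-N_h\Big)\toP\frac{W_h^2}{\alpha_h}(\gamma_h-f_h).
\]
This proves consistency. By Markov's inequality, $\P_p(|n\widehat V_{cal}-v_F|>\epsilon)\toP0$ for every $\epsilon>0$. The coverage statement follows from Result~\ref{res:clt}.

\emph{(b)} For $F(u)=1+u$, equation \eqref{eq:E1} gives $g^\star=1+\theta\xi/(1+\tau a)$. The two equalities in \eqref{eq:E2} become
\[
\E\frac{\tau a}{1+\tau a}=\kappa,\qquad\theta^2\,\E\frac a{(1+\tau a)^2}=\tau(\E a^2-f).
\]
By the first, $\tau$ is the constant of Lemma~\ref{lem:ls} for $\omega=a$. By the second,
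\[
(\E a^2-f)\,\chi=\theta^2\,\E\frac{a^2\sigma_h^2}{(1+\tau a)^2}=\sum_h\frac{W_h^2}{\alpha_h}(\gamma_h^{greg}-1)\sigma_h^2 .
\]
Since $\sum_hW_h^2(1-f_h)/\alpha_h=\E a^2-f$, we obtain
\[
n\widehat V_{loo}\toP\sum_h\frac{W_h^2}{\alpha_h}(1-f_h)(\sigma_h^2+\chi)=v_{greg}.
\]

\emph{(c)} The function $g^\star$ is feasible for the program of the linear method. That program has objective $\frac12\sum_hW_h(\E[g^2\mid h]-1)$, and its unique solution is affine in $\xi$. By \eqref{eq:form}, $g^\star$ is affine in $\xi$ only if $F$ is affine. This gives the strict inequality. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

We have $\delta=\gamma_1-1-(\E[g^\star\xi])^2$, and the active constraint gives $(\E[g^\star\xi])^2=\kappa(\gamma_1-f)$. Hence $(1-\kappa)(\gamma_1-f)=1-f+\delta$. As in the preceding proof, $\delta=0$ exactly when $F$ is affine. Together with Result~\ref{res:var}(b), this gives the two formulas.

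Let $q^{greg}$ be the vector $q$ for the linear method. The difference $q-q^{greg}$ is supported on $S$ and is orthogonal to the columns of $X$. The restriction of $q^{greg}$ to $S$ lies in their span. The two vectors are therefore orthogonal, and $\|q-q^{greg}\|^2/n\toP\delta/(1-\kappa)$. Apply \eqref{eq:lin} and the permutation argument of Appendix~\ref{pf:clt} to this pair. \qed

\section{Proof of lemmas}

\subsection{Proof of Lemma~\ref{lem:cavity}}

We condition on $S$. A superscript $(i)$ or $(ij)$ indicates deleted units, and $\zeta_i:=\bx_i^\top\bl^{(i)}$.

\textbf{Step 1: a priori bounds.} For $\bl$ in any fixed ball, $\|X\bl\|^2\le Cn$. Hence $F'(\bx_i^\top\bl)\ge c$ for all but $\epsilon_0n/2$ sampled units, with $\epsilon_0$ as in Lemma~\ref{lem:matrix}. By that lemma, whp the Hessian of every variant is at least $cnI$ on the ball.

For $i\in U^*$ we have
\begin{equation}\label{eq:del}
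\nabla\cL^{(i)}(\bl)-\nabla\cL^{(i)}(\bl^{(i)})=-q_i\bx_i ,
\end{equation}
so $q_i(u_i-\zeta_i)\le0$ by convexity. For $i\in S$, this places $g_i$ between $1/d_i$ and $F(\zeta_i)$. The vector $\bl^{(i)}$ is independent of $\bz_i$, so (R) and \eqref{eq:hw} give $\max|\zeta_i|\le C\sqrt{\log n}$ whp. Therefore $g_i\prec1$ on $S$, and $q_i,D_i\prec1$. The same argument applies to the variants with one unit deleted or one coordinate fixed. Strong convexity and \eqref{eq:del} now give
\begin{equation}\label{eq:close}
\|\bl-\bl^{(i)}\|+\|\bl^{(i)}-\bl^{(ij)}\|\prec n^{-1/2}.
\end{equation}

Next, fix the $m$th coordinate of $\bl_z$ at zero, and let $q^{[m]}$ be the resulting vector $q$. At the minimizer of this variant, the only nonzero coordinate of $\nabla\cL$ is $\sum_Uq_i^{[m]}z_{im}$. The vector $q^{[m]}$ is independent of the $m$th covariate and has norm $O_\prec(\sqrt n)$. By \eqref{eq:hw} and strong convexity, $\|\bl_z\|_\infty\prec n^{-1/2}$.

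\textbf{Step 2: the effect of one unit.} Let $K:=\nabla^2\cL(\bl)$, $K_i:=\nabla^2\cL^{(i)}(\bl^{(i)})$ and $\tau_N:=\tr K^{-1}\le C$. Put $\tilde\bl:=\bl^{(i)}-q_iK_i^{-1}\bx_i$. For $j\in S\setminus\{i\}$, the vector $K_i^{-1}\bx_j$ is independent of $\bz_i$ and has norm $O(n^{-1/2})$. Hence $\bx_j^\top(\tilde\bl-\bl^{(i)})\prec n^{-1/2}$.

By \eqref{eq:taylor} and $\|X\|\le C\sqrt n$, it follows that $\|\nabla\cL^{(i)}(\tilde\bl)+q_i\bx_i\|\prec1$. Comparison with \eqref{eq:del} gives $\|\bl-\tilde\bl\|\prec n^{-1}$. In particular $u_j-u_j^{(i)}\prec n^{-1/2}$. The matrix $K-D_i\bx_i\bx_i^\top$ therefore lies between $(1\pm O_\prec(n^{-1/2}))K_i$. The trace of its inverse differs from $\tau_N$ by $O(1/n)$, because the perturbation has rank one. Applying \eqref{eq:hw} to $K_i^{-1}$, we obtain
\begin{equation}\label{eq:cav}
\ell_i:=\bx_i^\top(K-D_i\bx_i\bx_i^\top)^{-1}\bx_i=\tau_N+O_\prec(n^{-1/2}),\qquad u_i+\tau_Nq_i=\zeta_i+O_\prec(n^{-1/2}).
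\end{equation}
The identity $\tr(K^{-1}K)=p+H$ reads $\sum_SD_i\ell_i/(1+D_i\ell_i)+\eta n\tau_N=p+H$. Thus
\begin{equation}\label{eq:trace}
\frac1n\sum_S\frac{\tau_ND_i}{1+\tau_ND_i}+\eta\tau_N=\kappa+o_\P(1).
\end{equation}
Since $D_i\le C$ for all but $\kappa n/2$ sampled units, this forces $\tau_N\ge c$ whp.

\textbf{Step 3: the $\zeta_i$ are asymptotically Gaussian.} Let $A\subset U^*\cap U_h$ be determined by the sample, with $|A|\ge cn$. Take $i\ne j$ in $A$. The difference $\bl^{(i)}-\bl^{(ij)}$ is independent of $\bz_i$, so \eqref{eq:hw} and \eqref{eq:close} give $\zeta_i=\bx_i^\top\bl^{(ij)}+O_\prec(n^{-1/2})$. The same holds for $j$.

Given the other units, $\bx_i^\top\bl^{(ij)}$ and $\bx_j^\top\bl^{(ij)}$ are independent. Since $\|\bl_z^{(ij)}\|_\infty\prec n^{-1/2}$, Lindeberg's theorem and \eqref{eq:close} show that their conditional laws approach $\cN(\lambda_h,\|\bl_z\|^2)$. For a bounded Lipschitz $\psi$, the variables $\psi(\zeta_i)-\E_\xi\psi(\lambda_h+\|\bl_z\|\xi)$ therefore have pairwise products with vanishing expectations. Their average over $A$ tends to zero in probability.

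Also $\E[\zeta_i^4\mathbf 1\{\|\bl^{(i)}\|\le C_0\}]\le C$. Hence the Wasserstein distance of order two between the empirical law of $(\zeta_i)_A$ and $\cN(\lambda_h,\|\bl_z\|^2)$ tends to zero in probability. We apply this to $A=S_h$ and, when $f>0$, to $A=U_h\setminus S_h$.

\textbf{Step 4: the limit equations.} When $f=0$, we have $\varphi\|\sum_{U\setminus S}\bz_i\|=O_\P(\varphi\sqrt{Np})=o_\P(n)$. Choose $\Omega_N$ so that this estimate and those above hold with deterministic errors tending to zero. Extract a subsequence along which $\lambda_h$, $\|\bl_z\|$ and $\tau_N$ converge, the last two to $\theta\ge0$ and $\tau>0$.

By \eqref{eq:cav}, $u_i$ and $g_i$ are, up to uniformly vanishing errors, Lipschitz functions of $\zeta_i$ with bounded constants. Step~3 then gives the convergence of the empirical laws and the first equation in \eqref{eq:E1}. The stratum coordinates of \eqref{eq:foc} give the second.

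Multiply the remaining coordinates of \eqref{eq:foc} by $\bl_z/n$. On $U^*$, substitute $\bz_i^\top\bl_z=\zeta_i-\lambda_h-\tau_Nq_i+o(1)$. Units outside $U^*$ are negligible, and $\|q\|^2/n\to\rho(g)^2$. This yields
\[
\theta\,\E[ag\xi]-\tau\rho(g)^2+\eta\theta^2=0 .
\]
If $\theta=0$, then $\rho(g)=0$, so $f=0$ and $g=0$. The two equations in \eqref{eq:E1} would give $\lambda_h<0$ and $\eta\lambda_h>0$, which is impossible. Hence $\theta>0$, and the first equality in \eqref{eq:E2} holds.

With $D:=aF'(F^{-1}(g))$, Gaussian integration by parts gives $\E[ag\xi]=\theta\,\E[D/(1+\tau D)]$. The limit of \eqref{eq:trace} is therefore $\E[ag\xi]+\eta\theta=\kappa\theta/\tau$, which completes \eqref{eq:E2}.

From \eqref{eq:E2} we get $\tau=\theta\sqrt\kappa/\rho(g)$ and $\Gamma(g)=\eta\theta$. The convex functional $J+\theta\Gamma$ has at $g$ the subgradient
\[
a\{F^{-1}(g)+\tau(ag-f)-\theta\xi\}=a\lambda_h .
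\]
For $g_0\in\cD$, \eqref{eq:E1} gives $\E[a\lambda_h(g_0-g)]=\eta\sum_h\lambda_h^2$. The subgradient inequality is then \eqref{eq:opt}. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

By \eqref{eq:opt} and strict convexity, both samples have the same limit point $g^\star$. If $f=0$, then
\[
\frac1n\sum_{U_h}q_iq_i'=\frac1n\sum_{S_h\cap S_h'}a_i^2g_ig_i'+o(1),
\]
and $|S\cap S'|=o_\P(n)$. Wasserstein convergence makes the squared weights uniformly integrable, so the sum vanishes.

Let $f>0$. Step~3 applies without change to the pairs $(\zeta_i,\zeta_i')$, on each cell defined by the stratum and the values of $(I_i,I_i')$. Pass to a subsequence along which the cosine of the angle between $\bl_z$ and $\bl_z'$ tends to some $\varrho$.

Population averages then converge to expectations $\bar\E$ in the following model. The stratum $h$ has probabilities $W_h$. Given $h$, the indicators $I,I'$ are independent Bernoulli$(f_h)$ variables. The pair $(\xi,\xi')$ is standard normal with correlation $\varrho$, and is independent of $(h,I,I')$. Finally, $q=Iag^\star(h,\xi)-f$ and $q'=I'ag^\star(h,\xi')-f$.

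Calibration gives $\sum_Uq_i'\bz_i^\top\bl_z'=0$ and $\sum_Uq_i\bz_i^\top\bl_z'=0$. By \eqref{eq:cav} for the second sample, their limits are
\[
\theta'\,\bar\E[q'\xi']=\tau'\,\bar\E[q'^2],\qquad\theta'\varrho\,\bar\E[q\xi]=\tau'\,\bar\E[qq'] .
\]
The pairs $(q,\xi)$ and $(q',\xi')$ have the same law, so $\bar\E[qq']=\varrho\,\bar\E[q^2]$.

On the other hand, let $\bar q:=\bar\E[q\mid h,\xi]=f(g^\star-1)$, which is centered given $h$, and define $\bar q'$ likewise. Since $I$ and $I'$ are independent given $h$, we have $\bar\E[qq']=\bar\E[\bar q\bar q']$. Expansion in Hermite polynomials gives $|\bar\E[\bar q\bar q']|\le|\varrho|\,\bar\E[\bar q^2]$. Moreover $\bar\E[\bar q^2]<\bar\E[q^2]$, because $0<f_h<1$ and $g^\star$ is not identically zero. Hence $\varrho=0$, and $\bar\E[qq'\mid h]=0$ along every such subsequence. \qed

\subsection{Proof of Lemma~\ref{lem:full}}

We use Lemma~\ref{lem:perm} and its notation, with $D:=\operatorname{diag}(D_i)_S$. Its hypotheses hold by Step~1 above. Let $m^0:=(a_ig_i)_S$ and $u^0:=(u_i)_S$ come from the short problem. A vector $m=(\varphi w_i)_S$ satisfies the full constraints exactly when
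\[
X^\top m=X^\top m^0\quad\text{and}\quad B^\top m=b^0:=(-\varphi N_h\bar\bt_h)_h ,
\]
where $\bar\bt_h$ is the mean of $\bt$ over $S_h$. Both $b^0$ and $B^\top m^0$ are $O_\P(\sqrt n)$. Set
\[
\nu:=(B^\top RB)^{-1}(b^0-B^\top m^0),\qquad\tilde u:=u^0+\Pi B\nu,\qquad\tilde m:=m^0+RB\nu .
\]
Then $\tilde m$ satisfies all the constraints, and $\tilde u$ lies in the span $\mathcal V$ of the columns of $X$ and $B$. We have $\|\nu\|\prec n^{-1/2}$, $\|\Pi B\nu\|\prec1$ and $\|\Pi B\nu\|_\infty\prec n^{-1/4}$. By \eqref{eq:taylor}, $\|(a_iF(\tilde u_i))_S-\tilde m\|\prec n^{-1/4}$.

The full problem amounts to minimizing $\sum_Sa_i\Psi(u_i)-\tilde m^\top u$ over $u\in\mathcal V$. We have just bounded the gradient at $\tilde u$. For $v=X\beta_1+\Pi B\beta_2\in\mathcal V$,
\[
v^\top Dv=\beta_1^\top X^\top DX\beta_1+\beta_2^\top B^\top RB\beta_2\ge cn(\|\beta_1\|^2+\|\beta_2\|^2).
\]
Thus $[X,B]$ has full column rank, and $\|v\|^2/v^\top Dv\prec1$ uniformly on $\mathcal V\setminus\{0\}$. On the unit ball around $\tilde u$, the Hessian is at least $cD$. A unique minimizer therefore exists, within $O_\prec(n^{-1/4})$ of $\tilde u$. Its weights satisfy
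\[
\|m-m^0-RB\nu\|\prec n^{-1/4}.
\]
This gives $\|m-m^0\|\prec1$. Since $m-m^0$ sums to zero in each stratum,
\[
\sum_S(m_i-m_i^0)e_i=\tilde e^\top RB\nu+O_\prec(n^{1/4})\prec n^{1/4}.
\]
As $\widehat q-q$ equals $m-m^0$ on $S$ and vanishes elsewhere, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}

Let $D$ contain the regression weights $\omega_i$. Put $K:=X^\top DX$, $K_i:=K-\omega_i\bx_i\bx_i^\top$, and $m_h:=\sum_{S_h}\bx_j^\top K^{-2}\bx_j$. The inverses have norm $O(1/n)$, and deleting a unit is a perturbation of bounded rank. Hence \eqref{eq:hw} gives, uniformly in $i\in S$,
\[
\ell_i:=\bx_i^\top K_i^{-1}\bx_i=\tr K^{-1}+o_\P(1),\qquad\sum_{j\in S_{h'}\setminus\{i\}}(\bx_i^\top K_i^{-1}\bx_j)^2=m_{h'}+o_\P(1).
\]
As in \eqref{eq:trace}, $\tr K^{-1}\toP\tau$. Also $\sum_h\omega_hm_h=\tr K^{-1}+o_\P(1)$. Since $\bx_i^\top K^{-1}\bx_j=\bx_i^\top K_i^{-1}\bx_j/(1+\omega_i\ell_i)$,
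\[
\frac1n\sum_{i\in S_h}\ \sum_{j\in S_{h'}\setminus\{i\}}(\bx_i^\top K^{-1}\bx_j)^2=\frac{\alpha_hm_{h'}}{(1+\tau\omega_h)^2}+o_\P(1).
\]
The left side is symmetric in $(h,h')$. So $m_h$ is asymptotically proportional to $\alpha_h/(1+\tau\omega_h)^2$, and $\sum_h\omega_h^2m_h\sigma_h^2\toP\chi$.

In the notation of Lemma~\ref{lem:perm}, the residual vector of the full regression is
\[
\Pi\tilde e-\Pi B(B^\top RB)^{-1}B^\top R\tilde e .
\]
The second term has norm $O_\prec(n^{1/4})$. The columns of $B$ add $O_\prec(n^{-1/2})$ to each leverage. In stratum $h$, the leave-one-out residuals thus equal the ordinary residuals times $1+\tau\omega_h+o_\P(1)$, uniformly.

We have $\Pi_{ii}=1/(1+\omega_i\ell_i)$, and $\Pi_{ij}=-\Pi_{ii}\,\omega_j\bx_i^\top K_i^{-1}\bx_j$ for $j\ne i$. Lemma~\ref{lem:perm}(a) gives
\[
\frac1{n_h}\sum_{S_h}(\Pi\tilde e)_i^2=\frac1{n_h}\sum_{h'}\sigma_{h'}^2\sum_{i\in S_h,\,j\in S_{h'}}\Pi_{ij}^2+o_\P(1)\toP\frac{\sigma_h^2+\chi}{(1+\tau\omega_h)^2}.
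\]
This proves the claim on the mean square. The ordinary residuals sum to zero in each stratum, which proves the claim on the mean. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:matrix}
Assume (A1) and (C1). There is $\epsilon_0\in(0,\min_h\alpha_h)$ such that whp $\|X\|\le C\sqrt n$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sum_{S\setminus T}\bx_i\bx_i^\top\succeq cnI$ whenever $|T|\le\epsilon_0n$.
\item $\sum_{S\setminus T}|\bx_i^\top\bl|\ge cn\|\bl\|$ for all $\bl$, whenever $|T|\le2$.
\item $\sqrt n\,\|b\|\le C(\|b\|_1+\|Z^\top b\|)$ for all $b\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norm bound is standard. By Theorem~1.1 of \citet{rv09}, an $m\times m'$ matrix with i.i.d.\ standardized sub-Gaussian entries, $m\ge m'$, satisfies
\begin{equation}\label{eq:rv}
\P\big(s_{\min}\le\epsilon(\sqrt m-\sqrt{m'-1})\big)\le(C\epsilon)^{m-m'+1}+e^{-cm}.
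\end{equation}
Fix $T$ and restrict all columns to $S\setminus T$. The constants below do not depend on $\epsilon_0$ once it is small. By \eqref{eq:rv}, $s_{\min}(Z)\ge c\sqrt n$ with probability $1-e^{-cn}$.

Let $E$ be the matrix of stratum indicators. Let $P_j$ project on the first $j$ columns of $Z$, and put $\Delta_j:=\det(E^\top(I-P_j)E)$. Factoring a Gram determinant in two orders gives $\Delta_{j-1}/\Delta_j=1+Y_j/Y_j'$. Here $Y_j'$ is the squared distance from column $j$ to the span of $E$ and the earlier columns. The term $Y_j$ is the squared norm of its projection on a subspace of dimension at most $H$ that is determined by the earlier columns.

By the Hanson--Wright and Bernstein inequalities, with probability $1-e^{-cn}$ all $Y_j'\ge cn$ and $\sum_jY_j\le Cn$. Then $\Delta_p\ge c\Delta_0$. Since $E^\top(I-P_p)E\preceq E^\top E$, it follows that $E^\top(I-P_p)E\succeq cnI$. So $\|E\beta_1+Z\beta_2\|$ is at least $c\sqrt n\|\beta_1\|$, and also at least $c\sqrt n\|\beta_2\|-C\sqrt n\|\beta_1\|$. This proves (a) for the given $T$. For small $\epsilon_0$, a union bound covers all $T$.

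By (a), more than $\epsilon_0n$ sampled units have $|\bx_i^\top\bl|\ge c\|\bl\|$. This gives (b).

For (c), apply \eqref{eq:rv} and a union bound to the submatrices of $Z^\top$ with $\lfloor\epsilon_0n\rfloor$ columns. Whp, $\|Z^\top b'\|\ge c\sqrt n\|b'\|$ for all $b'$ with at most that many nonzero entries. Let $b'$ keep the $\lfloor\epsilon_0n\rfloor$ entries of $b$ that are largest in absolute value. Then $\|b-b'\|\le C\|b\|_1/\sqrt n$, and the bound $\|Z\|\le C\sqrt n$ completes the proof.
\end{proof}

Let $B$ be the $n\times Hk$ matrix of the variables $\mathbf 1\{i\in U_h\}\bt_i$, and let $\tilde e$ be the vector of the $e_i$, both restricted to $S$ and centered within each $S_h$. Call a function of the $\bz_i$ \emph{equivariant} if permuting the $\bz_i$ within the $S_h$ permutes its indices in the same way.

\begin{lemma}\label{lem:perm}
Assume (A1) and (C1), and also (C2) for statements involving $\tilde e$.
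\begin{enumerate}[label=(\alph*)]
\item Let each of $b,b'$ be $\tilde e$ or a column of $B$. For an equivariant vector $v$ and an equivariant matrix $A$ with $\|A\|\prec1$, we have $v^\top b=O_\P(\|v\|)$, $\|Ab\|_\infty\prec n^{1/4}$ and
\[
b^\top Ab'=\sum_h\Big(\frac1{n_h}\sum_{S_h}b_ib_i'\Big)\sum_{S_h}A_{ii}+O_\prec(n^{3/4}).
\]
\item Let $D$ be an equivariant positive diagonal matrix with $D_i\prec1$. Suppose that whp $D_i\ge c$ for all but $\epsilon_0n/2$ units. Put $\Pi:=I-X(X^\top DX)^{-1}X^\top D$ and $R:=D\Pi$. Then whp $X^\top DX\succeq cnI$ and $B^\top RB\succeq cnI$. Moreover $\|\Pi\|\prec1$, the entries of $\Pi B$ are $O_\prec(n^{1/4})$, and $\|B^\top R\tilde e\|\prec n^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sample fourth moments of $\bt$ and $e$ are $O_\P(1)$. We may therefore condition on a sample for which they are bounded, so that $\|b\|_\infty\le Cn^{1/4}$. By equivariance, we may treat $v$ and $A$ as fixed, and $(b,b')$ as uniformly permuted within the $S_h$.

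The first claim in (a) follows from the variance formula in Appendix~\ref{pf:clt}. The coordinates of $b$ are negatively associated \citep{jp}. Hoeffding's inequality, applied to the positive and negative parts of each row of $A$, gives the second claim.

A direct computation shows that the mean of $b^\top Ab'$ is the stated main term plus $O(\|A\|)$. The spectral gap of random transpositions \citep{dsh} bounds its variance by $Cn^{-1}\sum_{i,j}\E\Delta_{ij}^2$. Here $\Delta_{ij}$ is the change caused by exchanging units $i$ and $j$ of one stratum, and
\[
|\Delta_{ij}|\le Cn^{1/4}\sum_{l\in\{i,j\}}\big(|(Ab')_l|+|(A^\top b)_l|\big)+2\|A\|\,|b_i-b_j|\,|b_i'-b_j'| .
\]
The variance is thus at most $Cn^{3/2}\|A\|^2$, which proves (a).

For (b), Lemma~\ref{lem:matrix}(a) gives $X^\top DX\succeq cnI$, also after one unit is deleted. Hence $\|\Pi\|\prec1$ and $R_{ii}\ge D_i/(1+CD_i)$, so that $\sum_{S_h}R_{ii}\ge cn$. In each stratum, the sample covariance matrix of $\bt$ tends to the identity, and the sample covariance between $\bt$ and $e$ is $O_\P(n^{-1/2})$. The remaining claims follow from (a) with $A=R$ and $A=\Pi$.
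\end{proof}

\end{document}
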